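# A Short Proof of the Optimality-Gap Bound for Over-the-Air Federated Learning under the PL and Bounded-Gradient Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—An et al. bound the expected optimality gap of over-the-air federated learning (FL) with energy harvesting, assuming smoothness, a global Polyak-Łojasiewicz (PL) condition, and globally bounded gradients. We prove their bound, with its original constants, by maximizing one auxiliary function. The proof needs no descent inequality, error decomposition, or recursion. It is this short because the last two assumptions force the global loss to be constant, a known conflict. To cover nonconstant losses, we also prove the same bound when only the differences between local gradients are bounded. This second proof condenses the classical argument, and an example shows that its coefficients are sharp. Finally, we recover the accompanying online guarantees without Lyapunov drift analysis, assuming energy causality, bounded gradients, and error-minimizing receive beamforming.**

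***Index Terms*—Federated learning, over-the-air computation, energy harvesting, Polyak-Łojasiewicz condition.**

## I. Introduction

Over-the-air computation (AirComp) lets a server average the gradients of many devices in one concurrent transmission. When the devices run on harvested energy, some of them skip rounds and the others transmit with limited power, so the average is both incomplete and distorted. The authors in [1] quantify the two effects by an upper bound on the expected optimality gap [1, Proposition 2]. This is their main convergence theorem, and it supplies the objective of their online design.

The proofs of such bounds that we know follow a common route. The authors in [2] combine a descent inequality with an estimate of the subsampling error and iterate the resulting recursion, assuming strong convexity. The authors in [3] show that the PL condition can replace strong convexity in arguments of this type, and a descent inequality for inexact gradients with a general step size is used in [4]. For AirComp, the authors in [5] split the gradient error into a scheduling part and a communication part. The proof in [1] also takes this route.

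A second line of work examines the assumptions. The authors in [6] observe that globally bounded gradients contradict strong convexity, and the authors in [7, Section 3] remark that they also conflict with the PL condition. The authors in [8, Theorem 2.1] use the gradient ascent flow to prove that a smooth function satisfying a global PL-type inequality with exponent in $[1,2)$ is constant. For losses with Lipschitz gradients, their case of exponent one implies the conflict noted in [7].

### A. Motivation and Contributions

The descent route spends several estimates on a statement that, under the assumptions of [1], follows from one first-order optimality condition. Our contributions are as follows.

- We prove the theorem of [1], under its own assumptions and the usual normalization $\mu\le L$ of the PL and smoothness constants, by one quadratic penalization. Penalization is the classical device behind the variational principles of [9], [10], and the conflict it exposes is known [7], [8]. Our contribution is to choose the penalty so that the PL inequality finishes the proof in one line. We know of no shorter proof.
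- That proof shows that the original hypotheses admit only constant global losses. We therefore also prove the bound under smoothness, the PL condition, and bounded differences of local gradients, and show that its coefficients are then sharp. For this extension we claim no new method: it is the argument of [2], [5] in condensed form.
- We derive the online guarantees of [1, Proposition 3] from two deterministic bounds. One needs energy causality. The other needs bounded gradients and an error-minimizing receive beamformer.

### B. Organization and Notation

Section II fixes the model. Section III treats the convergence bound, Section IV treats the online guarantees, and Section V concludes. The proofs are in the Appendix and invoke no cited result. We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)^{\mathsf T}$ and $(\cdot)^{\mathsf H}$ for the transpose and conjugate transpose, and $\mathbf 1$ for the all-ones vector.

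## II. System Model

We use the model of [1], with rounds indexed by $t=0,\ldots,T-1$.

### A. FL Model

The devices $k\in\mathcal K=\{1,\ldots,K\}$ hold datasets of equal size. The local loss $F_k:\mathbb R^d\to\mathbb R$ is the average of the differentiable sample losses $f_i$ of device $k$. The global loss $F=\frac1K\sum_kF_k$ has a minimizer $\boldsymbol w^\star$, and we denote the optimality gap by

$$\varphi(\boldsymbol w)=F(\boldsymbol w)-F(\boldsymbol w^\star)\ge0 .$$

Let $\boldsymbol g_k^t=\nabla F_k(\boldsymbol w^t)$. In round $t$, the server schedules a nonempty set $\mathcal S^t\subseteq\mathcal K$, obtains an estimate $\hat{\boldsymbol g}^t$ of $\boldsymbol g^t=|\mathcal S^t|^{-1}\sum_{k\in\mathcal S^t}\boldsymbol g_k^t$, and sets

$$\boldsymbol w^{t+1}=\boldsymbol w^t-\gamma\hat{\boldsymbol g}^t. \tag{1}$$

### B. Over-the-Air Gradient Aggregation

Let $\bar g_k^t$ and $\zeta_k^t$ be the mean and standard deviation of the entries of $\boldsymbol g_k^t$. Write $\boldsymbol g_k^t=\bar g_k^t\mathbf 1+\zeta_k^t\boldsymbol s_k^t$, with $\boldsymbol s_k^t=\mathbf 0$ if $\zeta_k^t=0$, so that $\|\boldsymbol s_k^t\|^2\le d$. With channels $\boldsymbol h_k^t$, transmit scalars $b_k^t$, and receive beamformer $\boldsymbol m^t$, the estimate is

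$$\hat{\boldsymbol g}^t=\frac1{|\mathcal S^t|}\operatorname{Re}\Big[\sum_{k\in\mathcal S^t}\big((\boldsymbol m^t)^{\mathsf H}\boldsymbol h_k^tb_k^t\,\boldsymbol s_k^t+\bar g_k^t\mathbf 1\big)+\boldsymbol z^t\Big]. \tag{2}$$

Here $z_j^t=(\boldsymbol m^t)^{\mathsf H}\boldsymbol n_j^t$, and the noise $\boldsymbol n_j^t\sim\mathcal{CN}(\mathbf 0,\sigma_n^2\boldsymbol I)$ is independent of everything determined before the transmission. The real part, which is not written in [1], keeps the model in $\mathbb R^d$.

The mean-squared error (MSE) per entry is

$$\mathsf{MSE}^t=\frac1d\,\mathbb E\|\hat{\boldsymbol g}^t-\boldsymbol g^t\|^2. \tag{3}$$

In [1, Eq. (21)], it is identified with the closed form

$$M^t=\frac1{|\mathcal S^t|}\Big(\sum_{k\in\mathcal S^t}\big|(\boldsymbol m^t)^{\mathsf H}\boldsymbol h_k^tb_k^t-\zeta_k^t\big|^2+\sigma_n^2\|\boldsymbol m^t\|^2\Big). \tag{4}$$

Appendix E shows that $\mathsf{MSE}^t\le\mathbb E[M^t]$, however the local gradients are correlated. Our convergence bounds therefore hold with either expression.

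### C. Energy Update Model

This part is needed only in Section IV. Device $k$ starts with battery level $E_{b,k}^0\in[0,E_{\max}]$. In round $t$, it spends $E_{u,k}^t\ge0$ on training and transmission and stores $E_{s,k}^t$, so that

$$E_{b,k}^{t+1}=E_{b,k}^t-E_{u,k}^t+E_{s,k}^t. \tag{5}$$

The stored amount is capped so that $E_{b,k}^{t+1}\le E_{\max}$. A policy is *energy causal* if $E_{u,k}^t\le E_{b,k}^t$ for all $k$ and $t$, in which case $E_{s,k}^t\ge0$.

## III. Convergence Analysis

### A. The Bound under the Original Assumptions

The assumptions of [1] are the following.

**Assumption 1** (Smoothness)**.** *For some $L>0$ and all $\boldsymbol w,\boldsymbol w'\in\mathbb R^d$,*

$$F(\boldsymbol w')\le F(\boldsymbol w)+\nabla F(\boldsymbol w)^{\mathsf T}(\boldsymbol w'-\boldsymbol w)+\frac L2\|\boldsymbol w'-\boldsymbol w\|^2 .$$

**Assumption 2** (Bounded Gradient)**.** *For some $\kappa\ge0$, every sample $i$ and every $\boldsymbol w\in\mathbb R^d$ satisfy $\|\nabla f_i(\boldsymbol w)\|^2\le\kappa$.*

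**Assumption 3** (PL Condition)**.** *For some $\mu>0$, every $\boldsymbol w\in\mathbb R^d$ satisfies $\|\nabla F(\boldsymbol w)\|^2\ge2\mu\,\varphi(\boldsymbol w)$.*

Throughout, $0<\gamma\le1/L$ and $\mu\le L$, so that $\Delta=1-\gamma\mu\in[0,1)$. The condition $\mu\le L$ is automatic for nonconstant $F$, because Assumption 1 at $\boldsymbol w'=\boldsymbol w-\nabla F(\boldsymbol w)/L$ gives $\|\nabla F\|^2\le2L\varphi$. For constant $F$, it excludes a negative $\Delta$, which the recursion in [1] also tacitly excludes.

**Proposition 1.** *Under Assumptions 1–3, for any schedule and any transceiver design,*

$$\mathbb E[\varphi(\boldsymbol w^T)]\le\Delta^T\,\mathbb E[\varphi(\boldsymbol w^0)]+\sum_{t=0}^{T-1}\Delta^{T-1-t}\Big[4\gamma\kappa\,\mathbb E\Big[\Big(1-\frac{|\mathcal S^t|}K\Big)^2\Big]+\gamma d\,\mathsf{MSE}^t\Big]. \tag{6}$$

*In fact, Assumptions 2 and 3 alone imply $\varphi\equiv0$.*

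*Proof.* See Appendix A. □

For a deterministic schedule, (6) is exactly [1, Proposition 2].

**Remark 1.** *The proof uses only that a continuous function tending to $-\infty$ at infinity has a maximizer, and that the gradient vanishes there. It does not use smoothness, the update (1), or the channel model. It also shows that the theorem, read literally, concerns only losses for which there is nothing to learn. The next subsection removes this defect.*

### B. The Bound for Nonconstant Losses

For stochastic gradient descent, the authors in [7] suggest bounding the deviations of the gradients instead of the gradients themselves. Conditions of this kind are also common in FL [11]. We use the following pairwise form.

**Assumption 4** (Bounded Gradient Differences)**.** *Almost surely, $\|\boldsymbol g_k^t-\boldsymbol g_l^t\|^2\le4\kappa$ for all $k,l\in\mathcal K$ and $0\le t<T$.*

By the triangle inequality, Assumption 2 implies Assumption 4 with the same $\kappa$, even if it is imposed only at the iterates. Assumption 4 also admits nonconstant smooth PL losses. For example, the least-squares losses $F_k(\boldsymbol w)=\frac12\|\boldsymbol A\boldsymbol w-\boldsymbol y_k\|^2$ have gradient differences that do not depend on $\boldsymbol w$.

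**Proposition 2.** *Under Assumptions 1, 3, and 4, the bound (6) holds for any schedule and any transceiver design. Both may depend on past iterates, channels, and battery levels.*

*Proof.* See Appendix B. □

Proposition 2 gives a second proof of (6) under the assumptions of [1], independent of the fact that $\varphi\equiv0$. Its coefficients cannot be improved.

**Proposition 3.** *For all $L,\kappa>0$ and $\gamma\in(0,1/L]$, there is a noiseless instance with $K=d=2$ and $T=1$, satisfying Assumptions 1, 3, and 4, in which the left side of (6) equals $\gamma L$ times the right side. Both error terms are positive in this instance. Hence neither coefficient, $4$ or $1$, can be lowered in Proposition 2 while the other is kept.*

*Proof.* See Appendix C. □

**Remark 2.** *The one-round bound [1, Proposition 1] and the appendix of [1] have $4\gamma^3\kappa$ where [1, Proposition 2] has $4\gamma\kappa$. Under Assumptions 1–3, both versions are true, since $\varphi\equiv0$. Under Assumptions 1, 3, and 4, the version with $\gamma^3$ is false. With $L=2$ and $\gamma=0.4$, the instance of Proposition 3 has gap $0.64\kappa$, whereas that version gives $0.464\kappa$.*

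## IV. Performance Analysis of the Online Design

The online algorithm of [1] maintains virtual queues

$$Q_k^{t+1}=Q_k^t-E_{u,k}^t+E_{s,k}^t, \tag{7}$$

whose initial values we take as fixed. It incurs the costs

$$C_t=\Delta^{T-1-t}\Big[4\gamma\kappa\Big(1-\frac{|\mathcal S^t|}K\Big)^2+\gamma d\,M^t\Big]\ge0. \tag{8}$$

Its guarantees are derived in [1] by the drift-plus-penalty method. The following direct bounds can replace that analysis.

**Proposition 4.**

a) *For any energy-causal policy and all $k,t$, we have $|Q_k^t|\le q_k:=E_{\max}+|Q_k^0-E_{b,k}^0|$.*

b) *Suppose that Assumption 2 holds and that, in each round, $\boldsymbol m^t$ minimizes $M^t$ for the chosen $\mathcal S^t$ and $\{b_k^t\}$. Then $\sum_{t=0}^{T-1}C_t\le5\kappa/\mu$ for every $T$.*

*Proof.* See Appendix D. □

**Remark 3.** *Energy causality is constraint (15) of [1], and the minimizing beamformer is its update (44). For a policy with both properties, and under Assumption 2, the three claims of [1, Proposition 3] follow.*

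- *Mean rate stability, $\mathbb E|Q_k^T|/T\to0$, follows from part a).*
- *The claim that the limiting average cost exceeds the offline optimum by at most $B/V$ follows from part b), since that average tends to zero. Here $V>0$ is the penalty weight. The constant $B$ of [1] satisfies $B\ge E_{c,\max}^2/2$, where $E_{c,\max}>0$ is the charging limit per round.*
- *The long-run average of $\sum_k\mathbb E|Q_k^t|$ is claimed to be at most $[B+V(C^{\max}-C^{\min})]/\epsilon$, where $C^{\max}\ge C^{\min}$ and $\epsilon>0$ is unspecified. By part a), the upper limit of this average obeys the bound with $\epsilon=E_{c,\max}^2/(2\sum_kq_k)$.*

## V. Conclusions

Under the global PL and bounded-gradient assumptions of [1], the optimality-gap bound follows from one maximization, which also shows that the global loss is constant. For smooth PL losses with bounded differences of local gradients, the same bound holds by the classical descent argument and has sharp coefficients. The design objective of [1] thus remains justified under assumptions that nonconstant losses can satisfy.

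## Appendix

### A. Proof of Proposition 1

Since $\nabla F$ is an average of sample gradients, Assumptions 2 and 3 give $\varphi\le\|\nabla F\|^2/(2\mu)\le\kappa/(2\mu)$. Hence, for any fixed $\boldsymbol w$, the continuous function

$$\boldsymbol u\mapsto\varphi(\boldsymbol u)-\frac\mu2\|\boldsymbol u-\boldsymbol w\|^2$$

tends to $-\infty$ at infinity and has a maximizer $\boldsymbol v$. There $\nabla F(\boldsymbol v)=\mu(\boldsymbol v-\boldsymbol w)$. Comparing the values at $\boldsymbol w$ and $\boldsymbol v$ and applying Assumption 3, we obtain

$$\varphi(\boldsymbol w)\le\varphi(\boldsymbol v)-\frac\mu2\|\boldsymbol v-\boldsymbol w\|^2=\varphi(\boldsymbol v)-\frac1{2\mu}\|\nabla F(\boldsymbol v)\|^2\le0 .$$

Thus $\varphi\equiv0$. The left side of (6) is zero, and every term on its right side is nonnegative. □

### B. Proof of Proposition 2

Fix a round and a realization, and omit the index $t$ where no confusion arises. Let $N=|\mathcal S|$ and $\boldsymbol a=\nabla F(\boldsymbol w^t)$. We have

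$$\boldsymbol g-\boldsymbol a=\frac1{NK}\sum_{k\in\mathcal S}\sum_{l\in\mathcal K}(\boldsymbol g_k-\boldsymbol g_l).$$

The terms with $l\in\mathcal S$ cancel in pairs. Each of the other $N(K-N)$ terms has norm at most $2\sqrt\kappa$ by Assumption 4. Therefore,

$$\|\boldsymbol g-\boldsymbol a\|\le2\sqrt\kappa\,(1-N/K). \tag{9}$$

It follows that

$$\begin{aligned}
\varphi(\boldsymbol w^{t+1})
&\overset{\text{(I)}}\le\varphi(\boldsymbol w^t)-\gamma\boldsymbol a^{\mathsf T}\hat{\boldsymbol g}+\frac\gamma2\|\hat{\boldsymbol g}\|^2
=\varphi(\boldsymbol w^t)-\frac\gamma2\|\boldsymbol a\|^2+\frac\gamma2\|\hat{\boldsymbol g}-\boldsymbol a\|^2\\
&\overset{\text{(II)}}\le\Delta\,\varphi(\boldsymbol w^t)+4\gamma\kappa\Big(1-\frac NK\Big)^2+\gamma\|\hat{\boldsymbol g}-\boldsymbol g\|^2 .
\end{aligned}$$

Here (I) is Assumption 1 with $\gamma L\le1$. Step (II) uses Assumption 3, the inequality $\frac12\|\hat{\boldsymbol g}-\boldsymbol a\|^2\le\|\boldsymbol g-\boldsymbol a\|^2+\|\hat{\boldsymbol g}-\boldsymbol g\|^2$, and (9).

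Multiply by $\Delta^{T-1-t}\ge0$ and sum over $t$. The gaps telescope, and taking expectations gives (6). Since the inequality holds for every realization before expectations are taken, no independence is required. □

### C. Proof of Proposition 3

Let $\boldsymbol c=\sqrt{\kappa/2}\,(1,-1)^{\mathsf T}$ and

$$F_1(\boldsymbol w)=\frac L2\|\boldsymbol w\|^2+\boldsymbol c^{\mathsf T}\boldsymbol w,\qquad F_2(\boldsymbol w)=\frac L2\|\boldsymbol w\|^2-\boldsymbol c^{\mathsf T}\boldsymbol w .$$

Then $F(\boldsymbol w)=\frac L2\|\boldsymbol w\|^2$ satisfies Assumptions 1 and 3 with $\mu=L$. Assumption 4 holds because $\|\nabla F_1-\nabla F_2\|^2=4\kappa$.

Take $\boldsymbol w^0=\mathbf 0$, $\mathcal S^0=\{1\}$, and $\sigma_n=0$. Then $\boldsymbol g^0=\boldsymbol c$, $\bar g_1^0=0$, and $\zeta_1^0=\sqrt{\kappa/2}$. Choose the transceiver so that $(\boldsymbol m^0)^{\mathsf H}\boldsymbol h_1^0b_1^0=2\zeta_1^0$. By (2)–(4), we have $\hat{\boldsymbol g}^0=2\boldsymbol c$ and $d\,\mathsf{MSE}^0=dM^0=\kappa$.

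The right side of (6) is $\gamma\kappa+\gamma\kappa$, and the left side is $\varphi(-2\gamma\boldsymbol c)=2L\gamma^2\kappa$. Their ratio is $\gamma L$, which tends to one as $\gamma\uparrow1/L$. □

### D. Proof of Proposition 4

a) By (5) and (7), the difference $Q_k^t-E_{b,k}^t$ does not depend on $t$. Energy causality and the storage cap keep $E_{b,k}^t$ in $[0,E_{\max}]$. Hence $|Q_k^t|\le q_k$.

b) Assumption 2 gives $d(\zeta_k^t)^2\le\|\boldsymbol g_k^t\|^2\le\kappa$. Comparing $\boldsymbol m^t$ with the zero beamformer in (4) yields $dM^t\le\kappa$. The bracket in (8) is therefore at most $5\gamma\kappa$, and

$$\sum_{t=0}^{T-1}C_t\le\frac{5\gamma\kappa}{1-\Delta}=\frac{5\kappa}\mu. \qquad\square$$

### E. Comparison of (3) and (4)

Omit the index $t$, and let $N=|\mathcal S|$ and $\alpha_k=\boldsymbol m^{\mathsf H}\boldsymbol h_kb_k-\zeta_k$. By (2),

$$\hat{\boldsymbol g}-\boldsymbol g=\frac1N\operatorname{Re}\Big[\sum_{k\in\mathcal S}\alpha_k\boldsymbol s_k+\boldsymbol z\Big].$$

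Let $\mathbb E_n$ denote the expectation over the noise of the current round. Taking the real part does not increase the norm, and $\boldsymbol z$ has zero mean. The Cauchy–Schwarz inequality and $\|\boldsymbol s_k\|^2\le d$ then give

$$\mathbb E_n\|\hat{\boldsymbol g}-\boldsymbol g\|^2\le\frac{\big\|\sum_{k\in\mathcal S}\alpha_k\boldsymbol s_k\big\|^2+d\sigma_n^2\|\boldsymbol m\|^2}{N^2}\le\frac dN\sum_{k\in\mathcal S}|\alpha_k|^2+\frac{d\sigma_n^2\|\boldsymbol m\|^2}{N^2}\le dM .$$

Taking the full expectation yields $\mathsf{MSE}^t\le\mathbb E[M^t]$. □
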